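# Peaking Exponents for Output-Feedback Control of Quadratic Systems with Constant Contraction Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Designs based on control and observer contraction metrics trade the rate of convergence $\lambda$ against overshoot. For a controllable linear system with $d$ unactuated states, the overshoot need grow no faster than $\lambda^d$. We determine how much worse the trade-off can be for systems with a quadratic vector field that have constant metrics at every rate. The least overshoot certified by such a metric has exponent at most $4^{d-1}-2^{d-1}+1$, and this exponent is attained for every $d$. Other designs can do better, but the exponent remains exponential in $d$. For local tracking of bounded targets with bounded derivatives by arbitrary causal controllers, the worst-case exponent lies between $\lfloor 13\cdot2^d/16\rfloor$ and $\lfloor5\cdot2^d/6\rfloor$. It is therefore exactly $1,3,6,13,26$ for $d=1,\dots,5$. For the gain from measurement noise, the bounds for the unactuated and the unmeasured states add. The examples have several inputs and outputs, and their dimension is linear in the number of unactuated and unmeasured states.

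## I. Introduction

A feedback system that is made to converge quickly usually pays with a large transient and a high sensitivity to noise. For a given design method, one would like to know how large this cost can be, and how much of it a better method could remove. In this paper we address both questions for constant contraction metrics and quadratic dynamics.

Building on contraction analysis [2], Manchester and Slotine [1] design output feedback from two dual pointwise linear matrix inequalities (LMIs); see also [3], [4]. When the solutions are constant matrices, the controller is explicit. In their jet engine example they raise the rate from $0.1$ to $10$. The bound on the condition number of the metrics rises from $13$ to $1000$, and the response peaks. They suggest exploring other ways to generate the gains. A recent separation theorem of Gokhale et al. [5] gives explicit error bounds for given contraction rates and Lipschitz constants. Our question is how such bounds must deteriorate as the rate increases.

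For linear systems this is the classical peaking problem [6]–[9]. The best overshoot has order $\lambda^{\mu-1}$, where $\mu$ is the controllability index, so the exponent is at most the number of unactuated states. High-gain observers for triangular nonlinear systems also have exponents linear in the dimension [10], [11]. With several outputs, however, a triangular form need not exist [12].

In semidefinite programming, facial reduction [13] explains why each additional dimension can square an error bound [14] or the size of a solution, as in Khachiyan's example [15]. Repeated squaring also yields static output-feedback gains with exponentially many bits [16]. Very high orders of vanishing along trajectories of polynomial systems are studied in [17]. We use facial reduction and repeated squaring, and our lower bound for arbitrary controllers is an adjoint argument of the kind used for fast linear controls [8].

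In this paper we consider quadratic systems for which the LMIs of [1] have constant solutions at every rate. With $d$ unactuated states, the worst-case exponents of $\lambda$ in the overshoot are as follows.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Linear systems | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
| Lower bound, any controller (Theorem 2) | 1 | 3 | 6 | 13 | 26 | 52 | 104 |
| Upper bound, local tracking (Theorem 3) | 1 | 3 | 6 | 13 | 26 | 53 | 106 |
| Certified by the best constant metric (Theorem 1) | 1 | 3 | 13 | 57 | 241 | 993 | 4033 |

Theorems 2 and 3 also bound the noise gain of output feedback. Theorem 3 assumes a bounded target with bounded derivatives. For state feedback, Theorem 4 achieves the exponent $2^d-1$ globally, for every target with a continuous input. Section VIII treats the jet engine model, and shows that Theorems 1 and 4 do not extend to cubic systems. None of the proofs depends on the separation theorem of [1].

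## II. Preliminaries

We consider the plant

$$\dot x=f(x)+Bu,\qquad y=Cx+\omega,\tag{1}$$

with $x\in\mathbb R^n$ and piecewise continuous measurement noise $\omega$. Until Section VIII, $f$ is a polynomial of degree at most two, so its Jacobian $A(x)$ is affine in $x$. A prime denotes transposition. The numbers of unactuated and unmeasured states are

$$d_c=\dim\ker B',\qquad d_o=\dim\ker C,$$

and both are assumed positive.

Let $W$ be a constant symmetric matrix with $0<\alpha_1I\le W\le\alpha_2I$. Following [1], we call $W$ a *control metric*, respectively an *observer metric*, of rate $\lambda>0$ if for some function $\rho\ge0$ and all $x$,

$$WA(x)'+A(x)W-\rho(x)BB'\le-2\lambda W,\tag{2}$$

respectively

$$WA(x)+A(x)'W-\rho(x)C'C\le-2\lambda W.\tag{3}$$

In (2) the contracting metric is $W^{-1}$. In either case the certified overshoot is $\sqrt{\alpha_2/\alpha_1}$. Its infimum over metrics of rate $\lambda$ is denoted by $\kappa_c(\lambda)$ for (2) and $\kappa_o(\lambda)$ for (3).

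**Definition 1.** A quadratic plant is *tunable* if it has a control metric and an observer metric of every rate.

A *target* is a solution $(x^\star,u^\star)$ of (1) on $[0,\infty)$ with continuous input, and we write $\Delta=x-x^\star$. The target is *regular* if $x^\star$ is smooth and bounded, and each of its derivatives is bounded. A *controller* is any causal map from $y$ to a locally integrable input. It may depend on the plant, the rate and the entire target.

**Definition 2.** A controller *tracks* $x^\star$ with rate $\lambda$, overshoot $K$ and noise gain $\Gamma$ if, whenever $|\Delta(0)|$ and $\sup|\omega|$ are sufficiently small, the closed loop has a unique solution on every interval $[0,T]$ and

$$|\Delta(t)|\le Ke^{-\lambda t}|\Delta(0)|+\Gamma\sup_{s\le t}e^{-\lambda(t-s)}|\omega(s)|.\tag{4}$$

The smallness threshold may depend on $\lambda$. Lower bounds for this local property apply in particular to global designs.

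Our exponents are

$$\nu_d=4^{d-1}-2^{d-1}+1,\qquad a_d=\Big\lfloor\frac{13\cdot2^d}{16}\Big\rfloor,\qquad b_d=\Big\lfloor\frac{5\cdot2^d}{6}\Big\rfloor.$$

We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ that depends only on the plant or, in statements about a space of quadratic forms, only on that space. In Section VI it may also depend on the target.

## III. Constant Metrics as Pairs of Quadratic Forms

The two LMIs can be treated together. Put $M=A'$ and $H=BB'$ for (2), or $M=A$ and $H=C'C$ for (3). Let $N=\ker H$, let $d=\dim N$, and let $\Pi$ be the orthogonal projection onto $N$. Quadratic forms are identified with symmetric matrices.

Call a symmetric matrix $W$, not necessarily definite, *admissible* if $z'WM(x)z$ is independent of $x$ for each $z\in N$. It then defines two quadratic forms on $N$,

$$Q(z)=z'Wz,\qquad R(z)=-z'WM(x)z.$$

These pairs $(Q,R)$ form a linear space $\mathcal L$, the *control space* or *observer space* of the plant.

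**Definition 3.** A linear space of pairs of quadratic forms is *fast* if for every $\lambda>0$ it contains a pair with $Q>0$ and $R\ge\lambda Q$.

The restriction of a fast space to a subspace of $N$ is fast. By the next lemma, a plant is tunable exactly when both of its spaces are fast.

**Lemma 1.** A metric of rate $\lambda$ is admissible, and its pair satisfies $Q>0$ and $R\ge\lambda Q$. Conversely, suppose $\mathcal L$ contains a pair of norm $S$ with $Q\ge I$ and $R\ge2\lambda Q$. Then there is a metric of rate $\lambda$ with $\sqrt{\alpha_2/\alpha_1}\lesssim S$ and $\rho=\rho_0(1+|x|^2)$.

*Proof.* For a metric and $z\in N$ we have $z'WM(x)z\le-\lambda z'Wz$. An affine function that is bounded above is constant, which gives the first claim.

For the converse, a fixed linear right inverse of $W\mapsto(Q,R)$ gives an admissible $W_0$ with $\|W_0\|\lesssim S$. For a large constant $c$, the matrix $W=W_0+cS^2(I-\Pi)$ has the same pair and satisfies $W\ge I/2$ and $\|W\|\lesssim S^2$.

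The matrix $-WM-M'W-2\lambda W$ is affine in $x$, and its block on $N$ is the constant matrix $2(R-\lambda Q)>0$. Its Schur complement therefore grows at most quadratically in $x$. Adding $\rho_0(1+|x|^2)H$ makes it positive semidefinite for large $\rho_0$. ∎

The following is one step of facial reduction, applied to both forms at once.

**Lemma 2.** Let $\mathcal L$ be fast, and let $V\subset U\subset N$ be subspaces with $U\ne0$. Some pair in $\mathcal L$ has $Q\ge0$ on $U$, $Q=0$ on $V$, $R\ge0$ on $V$, and $(Q|_U,R|_V)\ne0$.

*Proof.* Take the pairs of Definition 3, scaled so that $(Q|_U,R|_V)$ has norm one. These restrictions converge along some sequence $\lambda\to\infty$. The limit is the restriction of a pair in $\mathcal L$, because the restrictions form a finite-dimensional linear space. Semidefiniteness passes to the limit, and $0\le Q|_V\le R|_V/\lambda\to0$. ∎

A *ladder* consists of subspaces

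$$0=U_0\subset\dots\subset U_m=N,\qquad0=V_0\subset\dots\subset V_m=N$$

and pairs $(Q_j,R_j)\in\mathcal L$, $1\le j\le m$, with three properties:

- $V_j\subset U_{j-1}$, and at least one of the two subspaces grows at step $j$.
- $Q_j|_{U_j}$ is positive semidefinite with kernel $U_{j-1}$.
- $R_j|_{V_j}$ is positive semidefinite with kernel $V_{j-1}$.

**Lemma 3.** A space $\mathcal L$ is fast if and only if it has a ladder. In that case, for each $\lambda\ge1$ it contains a pair of norm $\lesssim\lambda^{\nu_d}$ with $Q\ge I$ and $R\ge\lambda Q$.

*Proof.* If $\mathcal L$ is fast, start with $U=V=N$, apply Lemma 2, and replace $U,V$ by the kernels of $Q|_U,R|_V$. The new $U$ contains the old $V$, and at least one subspace shrinks. Repeating until $U=0$ produces a ladder in reverse order.

Now let a ladder be given. By induction on $j$ we construct, for every $\lambda\ge1$, a pair of norm $\lesssim\lambda^{n_j}$ with $Q\ge I$ on $U_j$ and $R\ge\lambda Q$ on $V_j$. We start with the zero pair and $n_0=0$.

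At step $j$, take the pair $(Q,R)$ of step $j-1$ for the rate $4\lambda$. Let $S$ bound its norm, with $1\le S\lesssim\lambda^{n_{j-1}}$, and add $\mu(Q_j,R_j)$. Below, $c>0$ depends only on the ladder.

If $U$ grows, write $z\in U_j$ as $g+h$ with $g\in U_{j-1}$ and $h\perp U_{j-1}$. Then

$$Q(z)+\mu Q_j(z)\ge|g|^2-2S|g||h|+(c\mu-S)|h|^2.$$

This is at least $|z|^2/2$ once $\mu$ exceeds a constant times $S^2$.

If $V$ grows, write $z\in V_j$ as $g+h$ with $g\in V_{j-1}$ and $h\perp V_{j-1}$. Since $V_j\subset U_{j-1}$, we have $Q_j(z)=0$ and $Q(z)\le2Q(g)+2Q(h)$. Hence

$$R(z)+\mu R_j(z)-\lambda Q(z)\ge2\lambda|g|^2-2S|g||h|+(c\mu-3\lambda S)|h|^2.$$

This is nonnegative once $\mu$ exceeds a constant times $\lambda S+S^2/\lambda$.

The inequality on a subspace that does not grow is unaffected, so doubling the pair completes the step. Growth of $U$ changes the exponent $n$ to $2n$. Growth of $V$ changes it to $\max(n+1,2n-1)$. If both grow, we take the larger value.

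It remains to bound $n_m$. Let $i$ be the first step at which $V$ grows, so that $n_i=1$. At most $2d-2$ steps follow, and each at most doubles the exponent. If fewer than $2d-2$ follow, then $d\ge2$ and $n_m\le2^{2d-3}\le\nu_d$.

Otherwise $U_i=V_i$ is a line, and exactly one subspace grows at each later step, each of them $d-1$ times. The first such step enlarges $U$, since $V_{i+1}\subset U_i$, and after it $n\ge2$. Thus $n-1$ becomes $2(n-1)+1$ when $U$ grows, and $2(n-1)$ when $V$ grows. So $n_m-1$ has a binary expansion with $2d-2$ digits, of which $d-1$ are ones. It is at most $2^{2d-2}-2^{d-1}=\nu_d-1$. ∎

## IV. The Overshoot Certified by a Constant Metric

### A. Construction of a Plant

To obtain lower bounds, we build plants with prescribed control and observer spaces. Use coordinates $z=(z_0,\dots,z_{d-1})$, with the convention $z_d=0$. Let $\mathbf e_k$ be the basis vectors and $N_k=\operatorname{span}(\mathbf e_0,\dots,\mathbf e_k)$. Consider a space $\mathcal L$ consisting of all combinations

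$$(Q,R)=\mu_0(z_0^2,0)+\sum_{i=1}^{2d-1}\mu_i(Q_i,R_i)\tag{5}$$

of given pairs. Introduce a parameter $\theta=(w,s,\sigma)$, with $w,s\in\mathbb R^d$, $w_0=0$ and $\sigma\in\mathbb R^{2d-1}$. Define matrices, affine in $\theta$, by

$$F(\theta)z=z_0w,\qquad G(\theta)z=\begin{bmatrix}z-z_0s\\ \big(w'Q_iz+s'R_iz+\sigma_iz_1\big)_{i=1}^{2d-1}\\ z_0\sigma\end{bmatrix}.\tag{6}$$

Given two such spaces $\mathcal L_c$ on $\mathbb R^{d_c}$ and $\mathcal L_o$ on $\mathbb R^{d_o}$, define the plant

$$\begin{aligned}
\dot\zeta&=F_c(\theta_c)'\zeta+G_c(\theta_c)'v,&\dot v&=u_v,\\
\dot z_k&=w_{o,k}\,z_0+u_k\quad(1\le k<d_o),&\dot\theta_c&=u_c,\\
\dot\eta&=G_o(\theta_o)z+u_\eta,&\dot\theta_o&=u_o.
\end{aligned}\tag{7}$$

Here $\zeta\in\mathbb R^{d_c}$ and $z\in\mathbb R^{d_o}$ share one state, $z_0=\zeta_0$. Every state outside $\zeta$ has its own input, and every state outside $z$ is measured. The plant is quadratic. Since $\theta$ has $4d-2$ free entries and $G$ has $5d-2$ rows, there are $10(d_c+d_o)-9$ states.

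**Lemma 4.** The control and observer spaces of (7) are $\mathcal L_c$ and $\mathcal L_o$. The pair of any admissible $W$ has a representation (5) in which each $-\mu_i$, $i\ge1$, is an entry of the row of $W$ belonging to $\zeta_0$.

*Proof.* We first find the symmetric $Q$ and the matrices $Y$ for which

$$z'QF(\theta)z-(Yz)'G(\theta)z\tag{8}$$

is independent of $\theta$. Write $Yz=(\ell(z),m(z),k(z))$ according to the blocks of $G$.

The coefficient of $\sigma_i$ vanishes exactly when $m_iz_1+k_iz_0=0$. This means $m_i=\mu_iz_0$ and $k_i=-\mu_iz_1$ for a number $\mu_i$. The coefficient of $s$ then vanishes exactly when $\ell(z)=\sum\mu_iR_iz$. The coefficients of $w$ vanish exactly when rows $1,\dots,d-1$ of $Q-\sum\mu_iQ_i$ vanish, that is, when this form is a multiple of $z_0^2$. What remains of (8) is $-\sum\mu_iR_i(z)$. The possible pairs are therefore exactly those in (5).

For the observer problem, note that $F_c'\zeta=(w_c'\zeta)\mathbf e_0$ does not involve $\zeta_0$. Thus $A(x)$ maps $z\in\ker C$ to the vector with $z$-component $F_oz$, $\eta$-component $G_oz$, and no other components. So $z'WA(x)z$ is (8) with $Y=-W_{\eta z}$.

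For the control problem, $A(x)'$ maps $p\in\ker B'$ to the vector with $\zeta$-component $F_cp$, $v$-component $G_cp$, and a $\theta_c$-component that vanishes where $\zeta=0$ and $v=0$. At those points $p'WA(x)'p$ is (8) with $Y=-W_{v\zeta}$, so every pair has the form (5). Choosing $W_{\theta_c\zeta}=0$ shows that all such pairs occur. ∎

### B. The Exact Exponent

**Theorem 1.** If a quadratic plant has a control metric of every rate, then $\kappa_c(\lambda)\lesssim\lambda^{\nu_{d_c}}$ for $\lambda\ge1$. If it has an observer metric of every rate, then $\kappa_o(\lambda)\lesssim\lambda^{\nu_{d_o}}$. For all $d_c,d_o\ge1$ there is a tunable plant with fewer than $10(d_c+d_o)$ states for which

$$\kappa_c(\lambda)\ge\lambda^{\nu_{d_c}},\qquad\kappa_o(\lambda)\ge\lambda^{\nu_{d_o}}\qquad(\lambda\ge1).$$

*Proof.* The upper bounds follow from Lemmas 1 and 3.

For the lower bounds use (7), taking for $d=d_c$ and for $d=d_o$ the space of pairs

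$$\begin{aligned}
Q&=q_0z_0^2+2r_0z_0z_1+\sum_{k=1}^{d-1}q_k(z_k^2+2z_0z_{k+1}),\\
R&=r_0z_0^2+2q_{d-1}z_0z_1+\sum_{k=1}^{d-1}r_k(z_k^2+2z_0z_{k+1}).
\end{aligned}$$

Order its generators according to the coefficients $q_0,r_0,q_1,\dots,q_{d-1},r_1,\dots,r_{d-1}$. They form a ladder, in which the generator of $q_k$ raises $U$ to $N_k$ and that of $r_k$ raises $V$ to $N_k$. Hence the plant is tunable.

Let $W$ be a metric of rate $\lambda$, scaled so that $q_0=1$. Then $r_0\ge\lambda$. For $d\ge2$, the principal $2\times2$ minors of $Q$ and $R$ that contain the index $0$ give

$$q_1\ge r_0^2,\quad q_{k+1}\ge q_k^2,\qquad\frac{r_1}{r_0}\ge\Big(\frac{q_{d-1}}{r_0}\Big)^2,\quad\frac{r_{k+1}}{r_0}\ge\Big(\frac{r_k}{r_0}\Big)^2$$

for $1\le k\le d-2$. Therefore

$$r_{d-1}\ge r_0\big(r_0^{2^{d-1}-1}\big)^{2^{d-1}}=r_0^{\nu_d}\ge\lambda^{\nu_d},$$

which also holds for $d=1$. By Lemma 4, some row of $W$ has diagonal entry $1$ and contains $-r_{d-1}$. So $\alpha_1\le1$ and $\alpha_2\ge r_{d-1}^2$. ∎

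## V. Hidden Curves

Theorem 1 concerns one kind of certificate. The limits on all controllers come from motions of the unmeasured states that barely affect the output, and from their counterparts for the adjoint system.

**Definition 4.** The *defect* of a pair along a smooth curve $z(t)$ in $N$ is $\frac12\frac d{dt}Q(z)+R(z)$. The curve is *hidden to order $E$* if $z(0)\ne0$ and the defect of every pair in $\mathcal L$ is $O(t^{E-1})$ as $t\to0$.

**Lemma 5.** If $\mathcal L$ is fast and $\dim N=d$, then no curve is hidden to order $b_d+1$.

*Proof.* We have $b_0=0$. Also $b_d=2b_{d-1}+1$ if $d=1$ or $d$ is even, and $b_d=2b_{d-1}$ otherwise. We use induction on $d$. Suppose that $z$ is hidden to order $b_d+1$. The *order* of a linear functional will mean its order of vanishing along $z$ at $t=0$.

Among any $j\ge1$ independent functionals, at least one has order at most $b_{d-j}$. For $j=d$ this says that $z(0)\ne0$. For $j<d$, suppose all have order at least $r=b_{d-j}+1$. The projection of $z$ onto their common kernel differs from $z$ by $O(t^r)$. It is then hidden to order $r$ for the restricted space, contrary to the induction hypothesis.

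Lemma 2 with $U=V=N$ gives a pair $(0,R)$ with $R\ge0$ and $R\ne0$. So $R\ge\alpha^2$ for some nonzero functional $\alpha$, and

$$b_d\le2\operatorname{ord}\alpha\le2b_{d-1}.$$

This is a contradiction unless $d\ge3$ is odd.

In that case put $m=b_{d-2}\ge1$. Then $b_d=4m+2$ and $\operatorname{ord}\alpha=2m+1$. Every functional independent of $\alpha$ has order at most $m$. In particular, no functional has order $2m$.

Apply Lemma 2 with $U=N$ and $V=\ker\alpha$. The resulting pair has the form $Q=q\alpha^2$, $R=\alpha\ell+\sum_i\beta_i^2$. Here $\ell$ and the $\beta_i$ are functionals, each $\beta_i$ is independent of $\alpha$, and $q>0$ if the sum is empty. Along the curve,

$$q\alpha\dot\alpha+\alpha\ell+\sum_i\beta_i^2=O(t^{4m+2}).$$

A nonempty sum would have order at most $2m$, while the other terms have order at least $2m+1$. So the sum is empty and $q>0$. Dividing by $\alpha$ gives $\ell=-q\dot\alpha+O(t^{2m+1})$. Thus $\ell$ has order $2m$, a contradiction. ∎

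**Lemma 6.** For each $d\ge1$ there are a fast space of the form (5) and a polynomial curve $\gamma$, with $\gamma_0\equiv1$ and $\gamma(0)=\mathbf e_0$, that is hidden to order $a_d$.

*Proof.* We first use infinitely many coordinates, and take

$$\gamma(t)=\big(1,\;2t+t^2+t^5,\;t^3+t^4,\;t^6,\;t^{13},\;t^{26},\;t^{52},\dots\big),$$

with $\gamma_{k+1}=\gamma_k^2$ for $k\ge4$. Coordinate $k$ has order $a_k$. The form

$$D=z_2^2-z_3(z_0+z_1)$$

satisfies $D(\gamma)=-t^{11}$. Consider the following pairs, with the last two rows repeated for $k=4,5,\dots$.

| Step raises | $Q$ | $R$ |
|---|---|---|
| $U$ to $N_0$ | $z_0^2$ | $0$ |
| $V$ to $N_0$ (†) | $-z_0z_1$ | $z_0^2+\frac12z_0z_1$ |
| $U$ to $N_1$ (†) | $z_1^2$ | $-2z_0z_1$ |
| $V$ to $N_1$ (†) | $0$ | $z_1^2$ |
| $U$ to $N_2$ | $\frac{59}{11}D+z_3(9z_1+4z_2)$ | $-18D-z_3(63z_0+18z_1+20z_2)$ |
| $U$ to $N_3$ and $V$ to $N_2$ | $z_3^2$ | $6D$ |
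| $V$ to $N_3$ | $-\frac2{13}z_0z_4$ | $z_3^2$ |
| $U$ to $N_k$ | $z_k^2-z_0z_{k+1}$ | $0$ |
| $V$ to $N_k$ | $0$ | $z_k^2-z_0z_{k+1}$ |

Each row satisfies the ladder conditions for the indicated step. Every row without a dagger has zero defect along $\gamma$. This is immediate except in the fifth row, where

$$\tfrac12\tfrac d{dt}Q(\gamma)=63t^6+36t^7+18t^8+20t^9+20t^{10}=-R(\gamma).$$

The three daggered rows have defects in $\operatorname{span}(t^2,\dots,t^{12})$, and we now correct them. The forms

$$z_0z_2,\quad z_1z_2,\quad z_0z_3,\quad z_1z_3,\quad z_2z_3,\quad D,\quad z_3^2$$

vanish on $N_1$. Along $\gamma$ they are polynomials of degree at most $12$, with orders $3,4,6,7,9,11,12$. Their derivatives supply the missing orders $2,5,8,10$. Together these polynomials span $\operatorname{span}(t^2,\dots,t^{12})$. Adding combinations of the seven forms to $Q$ and $R$ therefore removes the three defects, and preserves the ladder conditions of those rows.

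Finally, keep the rows up to the one that raises $V$ to $N_{d-1}$, and set $z_k=0$ for $k\ge d$. This gives a ladder on $\mathbb R^d$ with at most $2d$ pairs. Their span is fast by Lemma 3, and has the form (5) after adding a zero pair if necessary. Truncation changes $\gamma$ by $O(t^{a_d})$, so each defect becomes $O(t^{a_d-1})$. ∎

## VI. Overshoot and Noise Gain of Output Feedback

We can now prove the main lower bound.

**Theorem 2.** For all $d_c,d_o\ge1$ there are a tunable plant with fewer than $10(d_c+d_o)$ states and a smooth periodic target with the following property. For all sufficiently large $\lambda$, every controller that tracks the target with rate $\lambda$ has

$$K\gtrsim\lambda^{a_{d_c}},\qquad\Gamma\gtrsim\lambda^{a_{d_c}+a_{d_o}}.$$

The first bound holds even if the whole state is measured without noise.

*Proof.* Put $k_c=a_{d_c}$ and $k_o=a_{d_o}$. Build (7) from the spaces of Lemma 6, with curves $\gamma_c$ and $\gamma_o$. For either curve let $\vartheta=(\dot\gamma,\gamma,0)$. The first and third blocks of $G(\vartheta)\gamma$ vanish, and the second consists of defects. Hence

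$$F(\vartheta)\gamma=\dot\gamma,\qquad G(\vartheta)\gamma=O(t^{a_d-1}).$$

On the target, let $\zeta,v,z,\eta$ be zero. Let $\theta_c^\star$ and $\theta_o^\star$ be smooth functions on $\mathbb R$ of period $3$ such that

$$\theta_c^\star(t)=\vartheta_c(-t),\qquad\theta_o^\star(t)=\vartheta_o(t)\qquad(|t|\le1).$$

This is a solution of (7). Let $L\ge1$ bound $\|A(x^\star(t))\|$, and let $\lambda\ge2L$.

*Overshoot.* Let $\dot p=-F_c(\theta_c^\star)p$ with $p(0)=\mathbf e_0$. Then $p(t)=\gamma_c(-t)$ on $[0,1]$. So for all $t\ge0$,

$$|p(t)|\le e^{Lt},\qquad|G_c(\theta_c^\star)p|\lesssim t^{k_c-1}e^{Lt}.$$

Along any solution of the plant, whatever the input,

$$\tfrac d{dt}(p'\zeta)=(G_c(\theta_c^\star)p)'v+O(|p||\Delta|^2).$$

Integrating over $[0,\infty)$ gives the following implication for $T=0$, and periodicity gives it for every multiple $T$ of $3$:

$$|\Delta(t)|\le Se^{-\lambda(t-T)}\ \text{ for all }t\ge T\quad\Longrightarrow\quad|\zeta_0(T)|\lesssim S\lambda^{-k_c}+S^2.\tag{9}$$

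Displace $\zeta_0(0)$ by $\epsilon$, take $\omega=0$ and $S=K\epsilon$, and let $\epsilon\to0$. This yields $K\gtrsim\lambda^{k_c}$.

*Noise gain.* Let $\dot\phi=A(x^\star(t))\phi$, where $\phi(0)$ is the unit vector of the state $\zeta_0$. On $[-1,0]$ its $z$-component is $\gamma_o$, its $\eta$-component is $O(|t|^{k_o})$, and its other components vanish. Therefore $|C\phi(t)|\lesssim|t|^{k_o}e^{L|t|}$ for all $t\le0$, and

$$\sup_{t\le0}e^{\lambda t}|C\phi(t)|\lesssim\lambda^{-k_o}.\tag{10}$$

Fix a multiple $T$ of $3$ with $Ke^{(L-\lambda)T}\le1/2$. Let $x^1$ be the noise-free closed-loop solution from $x^\star(0)+\epsilon\phi(-T)$. Let $x^2$ be the solution on $[0,T]$ from $x^\star(0)$ with the same input. Since $x^1-x^\star=O(\epsilon)$,

$$x^1(t)-x^2(t)=\epsilon\phi(t-T)+O(\epsilon^2)\qquad(0\le t\le T).$$

The constants in terms $O(\epsilon^2)$ may depend on $\lambda$, $T$ and the controller.

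Choose the noise $\omega=C(x^1-x^2)$ on $[0,T]$, and zero afterwards. The measurements of $x^2$ then equal those of $x^1$ up to time $T$. By causality and uniqueness, $x^2$ is the beginning of the closed-loop solution from $x^\star(0)$ with this noise. By (4) and (10), that solution satisfies the hypothesis of (9) with

$$S\lesssim\Gamma\epsilon\lambda^{-k_o}+O(\epsilon^2).$$

On the other hand, $|x^1(T)-x^\star(T)|\le\epsilon/2$, so the $\zeta_0$-component of $x^2(T)$ has modulus at least $\epsilon/2-O(\epsilon^2)$. Apply (9), divide by $\epsilon$, and let $\epsilon\to0$. We obtain $1\lesssim\Gamma\lambda^{-k_c-k_o}$. ∎

An estimator and a steering law, designed separately, come close to these bounds on every tunable plant.

**Theorem 3.** Let a tunable plant and a regular target be given. For all sufficiently large $\lambda$, some controller tracks the target with rate $\lambda$, in the local sense of Definition 2, and has

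$$K\lesssim\lambda^{b_{d_c}},\qquad\Gamma\lesssim\lambda^{b_{d_c}+b_{d_o}}.$$

*Proof.* Put $k_c=b_{d_c}$, $k_o=b_{d_o}$, $\tau=1/\lambda$ and $\tilde u=u-u^\star$. On a window $J=[t_0,t_0+\tau]$ consider the linear model

$$\dot\delta=A(x^\star(t))\delta+B\tilde u.\tag{11}$$

*Estimation.* Let $x(t)$ be any smooth curve, and let $\dot\phi=A(x(t))\phi$ with $\phi(0)\ne0$. If $C\phi=O(t^{k_o+1})$, the projection $z$ of $\phi$ onto $\ker C$ satisfies $\dot z=Az+O(t^{k_o})$. Multiplying by $z'W$, for admissible $W$, shows that $z$ is hidden to order $k_o+1$. This contradicts Lemma 5. So the Taylor polynomial of $C\phi$ of degree $k_o$ is nonzero.

Its coefficients depend continuously on $\phi(0)$ and on finitely many derivatives of $x$ at $0$. Along the target these derivatives lie in a compact set. Hence the Taylor polynomial at $t_0$ has norm $\gtrsim|\phi(t_0)|$, uniformly in $t_0$. By equivalence of norms on polynomials, its maximum on $J$ is $\gtrsim\tau^{k_o}|\phi(t_0)|$, while the remainder is $\lesssim\tau^{k_o+1}|\phi(t_0)|$. For large $\lambda$, the unforced solutions of (11) therefore satisfy

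$$\sup_J|\phi|\lesssim\lambda^{k_o}\sup_J|C\phi|.\tag{12}$$

*Steering.* Now let $N=\ker B'$, let $p(t)\in N$ be a nonzero solution of $\dot p=-\Pi A'p$, and put $h=(I-\Pi)A'p$. If $h=O(t^{k_c})$, then $p(-t)$ is hidden to order $k_c+1$ for the control space, which is impossible. The preceding argument, applied to the Taylor polynomial of degree $k_c-1$, gives

$$\int_J|h|\,dt\gtrsim\tau^{k_c}|p(t_0+\tau)|.$$

Write $\delta=\zeta+v$ with $\zeta\in N$ and $v\in N^\perp=\operatorname{range}B$. The input can make $v$ any smooth function with the given initial value, and $\frac d{dt}(p'\zeta)=h'v$.

Consider the values $\zeta(t_0+\tau)$ reached from zero by smooth functions $v$ that satisfy $|v|\le1$ and vanish at both ends of $J$. They form a convex set whose support function at $p(t_0+\tau)$ is $\int_J|h|\,dt$. This set therefore contains a ball about zero of radius $\gtrsim\tau^{k_c}$.

Let $v$ decay linearly from its initial value to zero, and add a function of the above kind, suitably scaled, that cancels the resulting final value of $\zeta$. This steers (11) to zero on $J$ with

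$$\sup_J|\delta|\lesssim\lambda^{k_c}|\delta(t_0)|.\tag{13}$$

*The controller.* Let $J_j=[j\tau,(j+1)\tau]$ and $\hat\Delta_0=0$. On $J_j$, apply the input that steers (11) from $\hat\Delta_j$ to zero as in (13). At the end of $J_j$, choose a solution of (11) with that input whose output $C\delta$ is uniformly closest to $y-Cx^\star$ on $J_j$. Its final value is $\hat\Delta_{j+1}$.

Put $S_j=\sup_{J_j}|\Delta|$, $\omega_j=\sup_{J_j}|\omega|$ and $\epsilon_j=|\Delta(j\tau)-\hat\Delta_j|$. The true error satisfies (11) up to a term $O(|\Delta|^2)$. On $J_j$ it is thus within $O(S_j^2)$ of a solution of (11), and within $O(\epsilon_j+S_j^2)$ of the planned solution. By (12) and (13),

$$\epsilon_{j+1}\lesssim\lambda^{k_o}(\omega_j+S_j^2),\qquad|\hat\Delta_{j+1}|\lesssim\epsilon_j+\epsilon_{j+1}+S_j^2,\qquad S_j\lesssim\lambda^{k_c}|\hat\Delta_j|+\epsilon_j.$$

The last bound, and existence on $J_j$, hold whenever its right side is small, since the quadratic term is then absorbed by continuity.

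Define

$$\beta_j=\lambda^{k_c}e^{-j}|\Delta(0)|+\lambda^{k_c+k_o}\max_{i<j}e^{i-j}\omega_i,$$

where an empty maximum is zero. With $S_{-1}=S_{-2}=0$, the three bounds combine to give

$$S_j\le c\beta_j+c\lambda^{k_c+k_o}(S_{j-1}^2+S_{j-2}^2),$$

with $c$ independent of $\lambda$ and $j$. Since $\beta_{j-1}\le e\beta_j$, induction gives $S_j\le2c\beta_j$ for all $j$, provided $\sup_j\beta_j$ is small enough in terms of $\lambda$. This is (4) with the stated gains. ∎

We have $a_d=b_d$ for $d\le5$, so Theorems 2 and 3 match up to constant factors when $d_c,d_o\le5$. For every $d\ge1$, $b_d/a_d\le40/39$.

## VII. Global Tracking by State Feedback

A control metric certifies its overshoot for all initial states and all targets. Even for this stronger requirement, the exponent $\nu_d$ can be improved when $d\ge3$.

**Theorem 4.** Suppose a quadratic plant has a control metric of every rate, and let $d=d_c$. For all sufficiently large $\lambda$ there is a sampled-data state feedback, using the target over the next $1/\lambda$ units of time, such that

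$$|\Delta(t)|\lesssim\lambda^{2^d-1}e^{-\lambda t}|\Delta(0)|$$

for every target and every initial state.

*Proof.* Let $\tau=1/\lambda$ and $N=\ker B'$.

*An adjoint inequality.* We claim that for every bounded measurable $x(\cdot)$ and every absolutely continuous $p:[0,\tau]\to N$,

$$\sup|p|\le\Lambda\int_0^\tau|\dot p+A(x(t))'p|\,dt,\qquad\Lambda=c\lambda^{2^d-1},\tag{14}$$

where $c$ depends only on the plant.

Scale so that $\sup|p|=1$, and call the integral $\epsilon$. We may assume that $\epsilon$ is small. For a fixed pair, the function

$$\tfrac12\tfrac d{dt}Q(p)-R(p)=p'W(\dot p+A'p)\tag{15}$$

has $L^1$ norm $\lesssim\epsilon$. A pair with $Q>0$ then shows that $|p|\gtrsim1$ throughout $[0,\tau]$.

Keep the steps of a ladder at which $V$ grows, and number them downwards. This gives $N=V^0\supset\dots\supset V^m=0$ with $m\le d$. The $j$th pair has $Q^j=0$ on $V^{j-1}$, and $R^j\ge0$ on $V^{j-1}$ with kernel $V^j$. With $r_j(t)=\operatorname{dist}(p(t),V^j)$, it follows that

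$$|Q^j(p)|\lesssim r_{j-1},\qquad R^j(p)\ge c_1r_j^2-c_2r_{j-1}$$

for positive constants $c_1,c_2$.

Let $J_0=[0,\tau]$, let $J_j$ be the middle third of $J_{j-1}$, and let $\bar r_j$ be the mean of $r_j$ on $J_j$. Each outer third of $J_{j-1}$ contains a time at which $r_{j-1}\le3\bar r_{j-1}$. Integrating (15) between these two times gives

$$\tau\bar r_j^2\lesssim\int_{J_j}r_j^2\,dt\lesssim\bar r_{j-1}+\epsilon.$$

Thus $s_j=\bar r_j+\epsilon$ satisfies $s_{j-1}\gtrsim\tau s_j^2$. Since $s_0=\epsilon$ and $s_m\gtrsim1$, we get $\epsilon\gtrsim\tau^{2^m-1}$. This proves (14).

*Linear steering.* Let $g_0,g_1\in N$. By (14), the functional

$$\dot p+A'p\ \longmapsto\ p(\tau)'g_1-p(0)'g_0$$

is well defined on a subspace of $L^1$ and has norm at most $\Lambda(|g_0|+|g_1|)$. By the Hahn–Banach theorem it is represented by some $\delta\in L^\infty$ with the same bound. Integration by parts gives

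$$\tfrac d{dt}\Pi\delta=\Pi A\delta,\qquad\Pi\delta(0)=g_0,\qquad\Pi\delta(\tau)=g_1.\tag{16}$$

*Nonlinear steering.* Let $x_0\ne x^\star(0)$ be the initial state; if the two are equal, use $u^\star$. Let $\mathcal T$ be the set of functions $x=\zeta+v$ on $[0,\tau]$ with $v\in L^\infty([0,\tau],N^\perp)$, with $\zeta$ absolutely continuous in $N$, and with $\dot\zeta=\Pi f(x)$. It is complete in the $L^\infty$ norm. On it, define the continuous function

$$\Phi(x)=|\zeta(0)-\Pi x_0|+|\zeta(\tau)-\Pi x^\star(\tau)|.$$

Ekeland's variational principle [18] applies to any nonnegative continuous function on a complete metric space. It gives $\bar x\in\mathcal T$ with

$$\|\bar x-x^\star\|\le2\Lambda\Phi(x^\star),\qquad\Phi(x)\ge\Phi(\bar x)-\frac{\|x-\bar x\|}{2\Lambda}\quad\text{for all }x\in\mathcal T.$$

Use (16) along $\bar x$, with $g_0=\Pi x_0-\bar\zeta(0)$ and $g_1=\Pi x^\star(\tau)-\bar\zeta(\tau)$, so that $\|\delta\|\le\Lambda\Phi(\bar x)$. Perturbing $\bar v$ by $s(I-\Pi)\delta$ and $\bar\zeta(0)$ by $sg_0$ gives $x_s=\bar x+s\delta+O(s^2)$ in $\mathcal T$. For small $s>0$,

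$$(1-s)\Phi(\bar x)+O(s^2)=\Phi(x_s)\ge(1-s/2)\Phi(\bar x)-O(s^2).$$

Hence $\Phi(\bar x)=0$.

Now approximate $\bar v-(I-\Pi)x^\star$ almost everywhere by smooth functions, uniformly $\lesssim\Lambda|\Delta(0)|$, that equal $(I-\Pi)\Delta(0)$ at time $0$ and vanish at time $\tau$. By Gronwall's inequality, the corresponding solutions $\zeta$ from $\Pi x_0$ converge uniformly to $\bar\zeta$. Each approximation is produced by a continuous input. A sufficiently close one gives

$$\sup_{[0,\tau]}|\Delta|\lesssim\Lambda|\Delta(0)|,\qquad|\Delta(\tau)|\le e^{-1}|\Delta(0)|.$$

Repeating this on successive windows proves the theorem. ∎

## VIII. Examples with Cubic Dynamics

### A. The Jet Engine Model

The Moore–Greitzer model used in [1] is

$$\dot\phi=-\psi-\tfrac32\phi^2-\tfrac12\phi^3,\qquad\dot\psi=\phi+u,\qquad y=\psi.$$

Here $d_c=d_o=1$, and the certified overshoot can be computed exactly. The largest value of $A_{11}$ is $3/2$. Put $k=\lambda+3/2$. On the $\phi$-axis, (2) reduces to $W_{12}\ge kW_{11}$, and (3) reduces to $-W_{12}\ge kW_{11}$. Strict inequality is also sufficient, by a Schur complement.

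If $W_{11}=1$ and $|W_{12}|\ge k$, then $\operatorname{tr}W/\sqrt{\det W}\ge2\sqrt{1+k^2}$. Equality holds at $|W_{12}|=k$ and $W_{22}=1+2k^2$. Therefore

$$\kappa_c(\lambda)=\kappa_o(\lambda)=k+\sqrt{1+k^2}.$$

For $\lambda=0.1$, $5$ and $10$, the infimal ratios $\alpha_2/\alpha_1$ in (2) and (3) are about $12.2$, $171$ and $531$. The certified overshoot of this model has exponent one, as for a double integrator.

### B. One Unactuated State with a Large Exponent

Other cubic systems are much worse. Let $r\ge1$, let the states $s_0,\dots,s_r$ and $v_0,\dots,v_r$ each be the integral of its own input, put $s_{r+1}=0$, and take

$$\dot\zeta=-s_0^2\zeta+(1-s_0s_1)v_0+\sum_{k=1}^r(s_k^2-s_{k+1})v_k.$$

Then $d_c=1$. Choose $W>0$ with $W_{\zeta\zeta}=1$, $W_{s\zeta}=0$ and $W_{v_k\zeta}=-\mu_k$. By a Schur complement, (2) holds for some $\rho$ provided

$$s_0^2+\mu_0(1-s_0s_1)+\sum_{k=1}^r\mu_k(s_k^2-s_{k+1})\ge2\lambda\qquad\text{for all }s.$$

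Completing squares shows that this holds for $\mu_0=3\lambda$, $\mu_1=\mu_0^2/4$ and $\mu_{k+1}=r\mu_k^2/(4\lambda)$, $1\le k<r$. So there is a control metric of every rate.

Now take as target the equilibrium with $\zeta=0$, $v=0$, $s_0=\sqrt{\lambda/2}$ and $s_k=s_0^{-2^{k-1}}$ for $1\le k\le r$. Near it,

$$\dot\zeta=-\tfrac\lambda2\zeta+(2/\lambda)^{2^{r-1}}v_r+O(|\Delta|^2).$$

Integrating the derivative of $e^{\lambda t/2}\zeta$, as in (9), gives $K\ge(\lambda/2)^{2^{r-1}+1}$ for every controller. Evaluating (2) at the same point gives the same lower bound for $|W_{v_r\zeta}|/W_{\zeta\zeta}$, and hence for $\kappa_c(\lambda)$. Since $r$ is arbitrary, Theorems 1 and 4 have no analogue for cubic systems with an exponent depending only on $d_c$.

## IX. Conclusions

For quadratic systems, constant contraction metrics at every rate guarantee that overshoot grows only polynomially with the rate. The worst-case degree certified by the metrics is exactly $4^{d-1}-2^{d-1}+1$. Other designs reduce it to order $2^d$, globally for state feedback and locally for output feedback along regular targets. No causal controller reduces it below $\lfloor13\cdot2^d/16\rfloor$ in the worst case, and in the noise gain the costs of estimation and control multiply.

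Two questions remain. For $d\ge6$ our exponents for arbitrary controllers do not coincide, the first open case being $52$ against $53$. Our examples also use many inputs and outputs, and we have not determined the exponents when those numbers are fixed.
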